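# Almost Sure Oracle Model Selection: Lower Bounds with Exact Iterated Logarithm Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Gaussian white noise model, Babenko and Belitser call a projection cut-off admissible if its risk is at most $\tau$ times the oracle risk. For suitable $\tau$, their Bayes selectors are admissible with probability tending to one at every signal in $\ell_2$ with infinitely many nonzero coordinates. We show that no selector has the almost sure version of this property when the observations accumulate. For $\tau>1$, eventual almost sure admissibility over all signals with oracle risk asymptotically at least $cn^{-1}\log\log n$ is impossible for $c<c_*(\tau)$ and possible for $c>c_*(\tau)$, with an explicit $c_*(\tau)$. A thresholding of the posterior attains this constant, whereas the maximum a posteriori selector under a geometric prior does not. Over the whole of $\ell_2$, a nondecreasing tolerance $\tau_n$ can be met almost surely if and only if it is at least of order $\sqrt{\log\log n}$. For leading constants greater than one, we also determine the boundary between attainable and unattainable constants in almost sure oracle inequalities, both for selectors and for arbitrary estimators.

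**Key words:** Bayes model selector, false selection, law of the iterated logarithm, lower bound, oracle inequality, tolerance.

**2020 Mathematics Subject Classification:** primary 62G20, 62C20; secondary 60F15, 62L12.

## 1. INTRODUCTION

Let $Y_1,Y_2,\ldots$ be independent observations of a signal $\theta=(\theta_i)_{i\in\mathbb N}\in\ell_2$, each coordinate being perturbed by independent standard normal noise. The average $X=X^{(n)}$ of the first $n$ observations follows the Gaussian white noise model

$$X_i=\theta_i+\frac{\xi_i}{\sqrt n},\qquad \xi_i=\xi_i(n)=\frac{W_i(n)}{\sqrt n},\qquad i\in\mathbb N, \tag{1}$$

where the $W_i$ are independent standard Gaussian random walks. The projection estimator with cut-off $k\in\mathbb N=\{1,2,\ldots\}$ is $\widehat\theta(k)=(X_iI\{i\le k\})_{i\in\mathbb N}$. Its quadratic risk and the oracle risk, both multiplied by $n$, are

$$R_n(k)=R_n(k,\theta)=k+n\sum_{i>k}\theta_i^2,\qquad \rho_n=\rho_n(\theta)=\min_{k\in\mathbb N}R_n(k,\theta).$$

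Babenko and Belitser [1] proposed to judge a model selector by whether it is *admissible* with a given *tolerance* $\tau$, that is, whether the selected $k$ satisfies $R_n(k)\le\tau\rho_n$. For a cut-off drawn from their posterior and a sufficiently large $\tau$, they bounded the false selection probability by $B_2\rho_ne^{-B_3\rho_n}$. They obtained a similar bound for the maximum a posteriori (MAP) selector. Now $\rho_n\to\infty$ exactly when $\theta$ has infinitely many nonzero coordinates, and we call such signals *nonparametric*. So the false selection probability vanishes at every nonparametric signal.

A statistician who updates the model as data arrive would like more, namely that false selections eventually stop. Summing the above bound over $n$ gives this if $\rho_n$ exceeds a large multiple of $\log n$. We ask how far this can be improved by any selector. Write $L_n=\log\log n$. For $\tau>1$ we prove that the boundary lies at $\rho_n\sim c_*(\tau)L_n$, where

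$$c_*(\tau)=\frac{2}{(\tau-1)(\tau p+1-\log2)},\qquad 1-p=e^{-(1+\tau)p},\quad p\in(0,1). \tag{2}$$

For $c<c_*(\tau)$, every selector almost surely makes infinitely many false selections at some nonparametric signal with $\liminf\rho_n/L_n\ge c$. For $c>c_*(\tau)$, an explicit selector makes only finitely many at each such signal. If nothing is assumed about $\theta\in\ell_2$, the tolerance has to grow, and the necessary and sufficient order of a nondecreasing tolerance turns out to be $\sqrt{L_n}$. We also find the exact trade-off between the leading constant and the remainder in almost sure oracle inequalities. This is a pathwise counterpart of the trade-off discussed in Remark 19 of [1].

The lower bound in [2] concerns the concentration rate of the particular posterior of [1]. Exponential upper bounds for much more general projection structures are given in [3]. These results, like the asymptotic efficiency theorem of [12], concern one sample size at a time.

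Iterated logarithms are familiar in model selection from the work of Hannan and Quinn [7] on strongly consistent estimation of a finite true order; see [6] for minimal penalties without a bound on the order. Consistency is incompatible with the minimax rate [13], although a loss of order $\log\log n$ suffices for two nested exponential families [11]. For a parameter of fixed dimension, lower bounds of iterated logarithm order for time-uniform inference are given in [5], [8] and [4].

In our problem there is no true order, and a whole range of models is acceptable. The decisive errors involve a number of coordinates of order $\log\log n$. The constants therefore come from large deviations in growing dimension, and not from the classical law of the iterated logarithm. To our knowledge they are new, as is the rate $\sqrt{\log\log n}$ for the tolerance.

Two ideas are borrowed. Our selector takes the smallest model that survives comparison with all larger ones, as in Lepski's method [10]. Our lower bounds for selectors hide a signal at a time when the selector is unlikely to react, as in Lai's lower bounds for change detection [9].

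## 2. PRELIMINARIES

Throughout, $n\ge16$. Let $\mathcal F_n$ be generated by $Y_1,\ldots,Y_n$ and an independent randomization variable, and let $P_\theta$ be the law of the whole experiment. A *selector* is any sequence of $\mathcal F_n$-measurable variables $\widetilde N_n\in\mathbb N$. Thus it may be randomized and may use the entire past.

Let $N_o=N_o(n,\theta)$ be the smallest minimizer of $R_n$. Note that $N_o\le\rho_n$, that $\rho_n$ is nondecreasing, that $\rho_n=o(n)$, and that $R_n(k+1)\le R_n(k)+1$. For $c\ge0$ put

$$\Theta(c)=\Big\{\theta\in\ell_2:\ \liminf_{n\to\infty}\rho_n(\theta)/L_n\ge c\Big\},$$

so that $\Theta(0)=\ell_2$. We say that a pair $(\tau,b)$ is *attainable on* $\Theta(c)$ if some selector satisfies, for every $\theta\in\Theta(c)$,

$$P_\theta\big\{R_n(\widetilde N_n)\le\tau\rho_n+bL_n\ \text{ for all sufficiently large }n\big\}=1. \tag{3}$$

For $b=0$ this is eventual admissibility.

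For $a>1$, let $p(a)$ be the unique root in $(0,1)$ of $1-p=e^{-ap}$. This function is continuous and increasing, and $p(2)\approx0.797>1/2$. For a standard normal $\xi$, the function $u\mapsto Ee^{u(\xi^2-a)}=e^{-ua}(1-2u)^{-1/2}$ is strictly convex and equals one at $0$ and at $p(a)/2$. Hence

$$Ee^{u(\xi^2-a)}<1,\qquad 0<u<p(a)/2. \tag{4}$$

The number $y=y(a)=1/(1-p(a))$ satisfies $y-1=p(a)y$ and $\log y=ap(a)$. Consequently

$$y-1-\log y=p(a)(y-a),\qquad\text{and in particular } y>a. \tag{5}$$

Define

$$q(\tau)=\tau p(1+\tau)+1-\log2 .$$

Next, write

$$Z_i=\sqrt n\,X_i,\qquad v_k=\sum_{i>k}\theta_i^2,\qquad S_n(k,j)=\sum_{k<i\le j}(Z_i^2-1),\qquad s_n(k,j)=n(v_k-v_j).$$

Given $\tau>1$ and $b\ge0$, call $k\in\mathbb N$ *accepted* at time $n$ if

$$S_n(k,j)\le\tau j-k+bL_n\qquad\text{for all }j>k, \tag{6}$$

and *rejected* otherwise. Let $\widehat N_n=\widehat N_n(\tau,b)$ be the smallest accepted $k$. It is well defined almost surely, because $S_n(0,j)-\tau j\to-\infty$ as $j\to\infty$ and any maximizer of this sequence over $j\in\mathbb N$ is accepted.

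**Remark 1.** Under the prior of [1], $P(N=k)\propto e^{-\alpha k}$ with $\alpha>0$. Given $N$, the first $N$ coordinates are independent $\mathcal N(0,1/n)$ variables and the others vanish. The posterior is

$$P(N=k\mid X)\propto\exp\Big\{\frac14\sum_{i\le k}(Z_i^2-\kappa)\Big\},\qquad \kappa=4\alpha+2\log2. \tag{7}$$

Choose $\alpha$ so that $\kappa=1+\tau$. The posterior mode is then accepted, and (6) gives

$$\widehat N_n=\min\Big\{k:\ P(N=k\mid X)\ge e^{-((\tau-1)k+bL_n)/4}\max_jP(N=j\mid X)\Big\}.$$

Taking the first model whose posterior probability exceeds a threshold was suggested in Remark 13 of [1], where the choice of threshold was left open. Ours depends on the data and decreases exponentially in $k$.

## 3. MAIN RESULTS

The theorems of this section and the next are proved in Section 6.

### 3.1. The threshold for almost sure admissibility

We begin with the lower bound, which is the main result.

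**Theorem 1.** *Let $\tau>1$ and $b,c\ge0$ satisfy*
$$q(\tau)\big(b+(\tau-1)c\big)<2.$$
*Then for every selector $\widetilde N_n$ there is a nonparametric $\theta\in\Theta(c)$ such that*
$$P_\theta\big\{R_n(\widetilde N_n)>\tau\rho_n+bL_n\ \text{ for infinitely many }n\big\}=1.$$

The constant in this condition is exact.

**Theorem 2.** *Let $\tau>1$ and $b,c\ge0$ satisfy*
$$q(\tau)\big(b+(\tau-1)c\big)>2.$$
*Then for every $\theta\in\Theta(c)$,*
$$\limsup_{n\to\infty}\frac{R_n(\widehat N_n(\tau,b))}{\tau\rho_n+bL_n}\le1\qquad P_\theta\text{-a.s.}$$
*Moreover, $(\tau,b)$ is attainable on $\Theta(c)$, by the selector $\widehat N_n(s\tau,sb)$ with $s<1$ sufficiently close to one.*

For $b=0$ the two theorems give the threshold (2). In this case the rule (6) contains no iterated logarithm. For $c=0$ they show that the critical remainder constant over the whole of $\ell_2$ is $b=2/q(\tau)$.

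**Remark 2.** The signal in Theorem 1 does not depend on $n$. It has to depend on the selector, since at any given signal the deterministic sequence $N_o(n,\theta)$ never errs. In Theorem 2 we claim no uniformity in $\theta$ for the time of the last error. The cases of equality, here and in Theorem 4 below, are not decided.

### 3.2. Growing tolerance

By Theorem 1, no fixed tolerance works on all of $\ell_2$. Theorem 2 gives a tolerance of order $L_n$, but much less is needed.

**Theorem 3.** *Let $\tau_n\ge1$ be a nondecreasing sequence.*

(i) *If $\liminf\tau_n/\sqrt{L_n}>0$, there is a selector such that, for every $\theta\in\ell_2$, almost surely $R_n(\widetilde N_n)\le\tau_n\rho_n$ for all sufficiently large $n$.*

(ii) *If $\liminf\tau_n/\sqrt{L_n}=0$, then for every selector there is a nonparametric $\theta\in\ell_2$ at which almost surely $R_n(\widetilde N_n)>\tau_n\rho_n$ for infinitely many $n$.*

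### 3.3. Estimators and posterior distributions

We now replace the risk of the selected model by the actual loss. A *data dependent measure* is a sequence $\Pi_n$ of $\mathcal F_n$-measurable random probability measures on $\ell_2$. This includes posteriors, the empirical Bayes and shifted posteriors of [1], and point masses at estimators.

**Theorem 4.** *Let $\tau>1$ and $b\ge0$.*

(i) *If $bp(\tau)>2$, then for every $\theta\in\ell_2$,*
$$\limsup_{n\to\infty}\frac{n\|\widehat\theta(\widehat N_n(\tau,b))-\theta\|^2}{\tau\rho_n+bL_n}\le1\qquad P_\theta\text{-a.s.}$$

(ii) *If $bp(\tau)<2$, then for every data dependent measure there is $\theta\in\ell_2$ such that, $P_\theta$-almost surely,*
$$\Pi_n\big\{\vartheta:\ n\|\vartheta-\theta\|^2>\tau\rho_n+bL_n\big\}\ge\tfrac12\qquad\text{for infinitely many }n.$$
*In particular, every sequence of estimators $\widetilde\theta_n$ satisfies $n\|\widetilde\theta_n-\theta\|^2>\tau\rho_n+bL_n$ infinitely often, almost surely, at some $\theta\in\ell_2$.*

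**Remark 3.** The critical remainder constants over $\ell_2$ are thus $2/p(\tau)$ for estimation and $2/q(\tau)$ for selection. As $\tau\downarrow1$, the first grows like $1/(\tau-1)$, while the second tends to approximately $1.812$. As $\tau\to\infty$, the first tends to the classical constant $2$, while the second decreases like $2/\tau$.

## 4. ALMOST SURE SELECTION: POSTERIOR MODE VERSUS POSTERIOR THRESHOLD

For $\kappa>1$, let $N_n^\kappa$ be the smallest maximizer of $\sum_{i\le k}(Z_i^2-\kappa)$ over $k\in\mathbb N$. By (7), this family contains the MAP selectors of [1] for all $\alpha>0$. The value $\kappa=2$ gives Mallows' $C_p$. No member of the family reaches the boundary of Section 3.1.

**Theorem 5.** *Let $\tau>1$, $b,c\ge0$ and $q_0(\tau)=\tau-\log(1+\tau)$. Then $q_0(\tau)<q(\tau)$. If $q_0(\tau)(b+(\tau-1)c)<2$, the conclusion of Theorem 1 holds for $\widetilde N_n=N_n^\kappa$, for each fixed $\kappa>1$.*

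**Numerical values.** For $\tau=2$ and $b=0$, the optimal threshold is $c_*(2)\approx0.914$, while every MAP selector needs $c\ge2/q_0(2)\approx2.219$. As $\tau\downarrow1$, the ratio $q(\tau)/q_0(\tau)$ tends to approximately $3.60$.

**Signals near the boundary.** We always have $\rho_n\ge\#\{i:n\theta_i^2\ge1\}$. So the signals $\theta_i=i^{-\beta}$, $\beta>1/2$, and $\theta_i=e^{-\beta i}$, $\beta>0$, belong to every $\Theta(c)$. The critical growth of $\rho_n$ occurs for doubly exponential decay: if $\theta_i^2=\exp(-e^{i/c})$, then $\rho_n=cL_n+O(1)$.

**The least favorable signals.** The signals in Theorem 1 consist of blocks that become visible one after another. When it becomes visible, a block has two parts. On the first, $n\theta_i^2$ averages one, so the risk stays level and no intermediate cut-off is a safe compromise. On the second, it averages $y(1+\tau)-1>\tau$, which makes all these cut-offs inadmissible. The two parts contribute the terms $1-\log2$ and $\tau p(1+\tau)$ of $q(\tau)$.

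## 5. TECHNICAL RESULTS

Lemmas 1–4 serve the upper bounds and Lemmas 5–7 the lower bounds.

For $0<\varepsilon\le1/2$ and $x\ge0$, let $G_n(\varepsilon,x)$ be the event that

$$\Big|\sum_{i\le j}(\xi_i^2-1)\Big|\le\frac\varepsilon4(j+x),\qquad \Big|\sum_{k<i\le j}\theta_iW_i(n)\Big|\le\frac\varepsilon4\big(j+s_n(k,j)+x\big) \tag{8}$$

for all $0\le k<j$. It increases with $x$. Since $Z_i^2=n\theta_i^2+2\theta_iW_i(n)+\xi_i^2$, on this event

$$|S_n(k,j)-s_n(k,j)|\le\varepsilon\big(j+s_n(k,j)+x\big),\qquad 0\le k<j. \tag{9}$$

**Lemma 1.** *For all $\theta\in\ell_2$, integers $m\ge16$ and $x\ge0$,*
$$P_\theta\{G_n(\varepsilon,x)\text{ fails for some }n\in[m,2m]\}\le C(\varepsilon)e^{-\varepsilon^2x/512}.$$

*Proof.* The process $\sum_{i\le j}(W_i(n)^2-n)$ is a martingale in $n$, and $Ee^{\lambda(\xi^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$. Apply Doob's inequality to the exponentials of $\pm\lambda/(2m)$ times this martingale, with $\lambda=\varepsilon/32$. For a given $j$, the first inequality in (8) fails somewhere in $[m,2m]$ with probability at most
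$$2\exp\{2\lambda^2j-\lambda\varepsilon(j+x)/8\}\le2e^{-\varepsilon^2(j+x)/512}.$$

The sum in the second inequality is a Gaussian random walk with step variance $v=v_k-v_j$, which we may assume positive. The corresponding probability is at most
$$2\exp\Big\{-\frac{\varepsilon^2(j+mv+x)^2}{64mv}\Big\}\le2e^{-\varepsilon^2(j+x)/16}.$$
Summation over $j$ and $k<j$ finishes the proof. □

Put $H_n=\tau\rho_n+bL_n$.

**Lemma 2.** *For $\tau>1$, $b\ge0$ and $\eta>0$ there is $\varepsilon=\varepsilon(\tau,\eta)\in(0,1/2]$ such that, on $G_n(\varepsilon,H_n)$,*
$$R_n(\widehat N_n)\le(1+\eta)H_n,\qquad n\|\widehat\theta(\widehat N_n)-\theta\|^2\le(1+\eta)H_n .$$

*Proof.* Assume $3\sqrt\varepsilon\le\tau-1$. Let $k_1$ minimize $R_n(k)$ over $k\ge N_o+\lfloor\sqrt\varepsilon H_n\rfloor$. Then $k_1\ge\sqrt\varepsilon H_n$ and $R_n(k_1)\le\rho_n+\sqrt\varepsilon H_n$. For $j>k_1$ we have $s_n(k_1,j)\le j-k_1$, so (9) gives
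$$S_n(k_1,j)\le j-k_1+3\sqrt\varepsilon\,j\le\tau j-k_1.$$
Thus $k_1$ is accepted, and $k=\widehat N_n\le k_1$.

If $k<k_1$, then (6) and (9) yield
$$k+(1-\varepsilon)s_n(k,k_1)\le(\tau+\varepsilon)k_1+bL_n+\varepsilon H_n .$$
Adding $nv_{k_1}$ to both sides, we obtain
$$(1-\varepsilon)R_n(k)\le(\tau+\varepsilon)R_n(k_1)+bL_n+\varepsilon H_n\le\big(1+(\tau+3)\sqrt\varepsilon\big)H_n .$$
This also holds if $k=k_1$. Finally, by (8),
$$n\|\widehat\theta(k)-\theta\|^2=R_n(k)+\sum_{i\le k}(\xi_i^2-1)\le(1+\varepsilon)R_n(k)+\varepsilon H_n.$$
It remains to take $\varepsilon$ small. □

For integers $0\le N\le K$ and $a>1$, define
$$V_n=\sup_{j\ge K}\sum_{K<i\le j}(Z_i^2-a),\qquad T_n=\sum_{N<i\le K}(Z_i^2-1).$$

**Lemma 3.** *Let $0<u<p(a)/2$ and $h>0$. There is $C=C(a,u,h)$ such that, whenever $mv_N\le1$ and $x\in\mathbb R$,*
$$P_\theta\Big\{\max_{m\le n\le2m}\big(uV_n+\tfrac14T_n\big)>x\Big\}\le C\exp\Big\{-x+(K-N)\Big(\frac{\log2}2-\frac14+h\Big)\Big\}.$$

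*Proof.* Fix $u'\in(u,p(a)/2)$. By (4) and continuity, there is $\omega>1$ such that
$$Ee^{u'(\omega^2\xi^2-a)}\le1,\qquad Ee^{(\omega^2\xi^2-1)/4}\le e^{(\log 2)/2-1/4+h}. \tag{10}$$

Write $uV_n+T_n/4=F((Z_i^2)_{i>N})$. The function $F$ is convex and coordinatewise nondecreasing. Adding a nonnegative sequence to its argument increases it by at most half the sum of that sequence.

Cover $[m,2m]$ by at most $\lceil\log2/\log\omega\rceil$ integer intervals $[m',m'']$ with $m''\le\omega m'$. We have $Z_i^2\le\omega\xi_i^2+\frac{\omega}{\omega-1}n\theta_i^2$ and $nv_N\le2$. Hence, on such an interval,
$$uV_n+\tfrac14T_n\le F_n+\frac\omega{\omega-1},\qquad\text{where } F_n=F\big((\omega^2W_i(n)^2/m'')_{i>N}\big).$$

By the first part of (10) and the maximal inequality for nonnegative supermartingales, the variable $V=\sup_{j\ge K}\sum_{K<i\le j}(\omega^2\xi_i^2-a)$ satisfies $P(V>v)\le e^{-u'v}$ for $v\ge0$. Independence of the coordinates now gives
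$$Ee^{F_{m''}}\le\frac{u'}{u'-u}\,e^{(K-N)((\log 2)/2-1/4+h)}.$$

The process $e^{F_n}$, $n\le m''$, is a submartingale. Indeed, with the supremum restricted to finitely many $j$ it is a convex function of a finite-dimensional martingale, and the restriction is removed by monotone convergence. Apply Doob's inequality on each interval and add the bounds. □

**Lemma 4.** *Let $\tau>1$, $b\ge0$ and $0<q'<q(\tau)$. There is $C=C(\tau,q')$ such that, if $N\ge1$, $mv_N\le1$ and $D=(\tau-1)N+bL_m$, then*
$$P_\theta\{\widehat N_n>N+D\text{ for some }n\in[m,2m]\}\le Ce^{-q'D/2}.$$

*Proof.* Take $K=N+\lfloor D\rfloor$ and $a=1+\tau$. If $\widehat N_n>N+D$, every $k\in[N,K]$ is rejected. The rejection of $K$ gives
$$V_n>(\tau-1)K+bL_m\ge\tau D-\tau. \tag{11}$$

Put $f(j)=S_n(N,j)-\tau j$. The rejection of $N$ gives some $j>N$ with $f(j)>bL_m-N$. If $j\le K$, then $j$ is rejected too, so $f(j')>f(j)$ for some $j'>j$. Repeating this step, we may assume $j>K$. Then $f(j)\le T_n-\tau K+V_n$, and hence
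$$V_n+T_n>\tau K-N+bL_m\ge(\tau+1)D-\tau. \tag{12}$$

Take $u\in(1/4,p(1+\tau)/2)$. Adding (11) and (12) with weights $u-1/4$ and $1/4$ gives
$$uV_n+\tfrac14T_n>(u\tau+\tfrac14)D-\tau.$$
By Lemma 3, the probability in question is at most a constant times
$$\exp\Big\{-\Big(u\tau+\frac{1-\log2}2-h\Big)D\Big\}.$$
Choose $u$ close to $p(1+\tau)/2$ and $h$ small. □

The signals for the lower bounds are built block by block. The next lemma allows us to pass to the limit.

**Lemma 5.** *Let each $\theta^{(s)}$ be obtained from $\theta\in\ell_2$ by setting all coordinates beyond some index to zero. Suppose that $n_s\|\theta-\theta^{(s)}\|^2\to0$, $B_s\in\mathcal F_{n_s}$ and $P_{\theta^{(s)}}(B_s)\to1$. Then $P_\theta$-almost surely infinitely many $B_s$ occur. Moreover, for large $s$, all $n\le n_s$ and all $k$,*
$$R_n(k,\theta)\ge R_n(k,\theta^{(s)}),\qquad\rho_n(\theta)\le\rho_n(\theta^{(s)})+1.$$

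*Proof.* On $\mathcal F_{n_s}$, the Kullback–Leibler divergence between the two laws is $n_s\|\theta-\theta^{(s)}\|^2/2\to0$. By Pinsker's inequality $P_\theta(B_s)\to1$, so $P_\theta(\bigcup_{s\ge s_0}B_s)=1$ for every $s_0$. The last claim follows from $0\le R_n(k,\theta)-R_n(k,\theta^{(s)})\le n\|\theta-\theta^{(s)}\|^2$. □

For a large real $L$, define a grid of sample sizes by
$$\Gamma=\lceil L^2\rceil,\qquad t_0=\lceil\exp(e^L/2)\rceil,\qquad t_r=t_0\Gamma^r,\quad 1\le r\le J=\Big\lfloor\frac{e^L}{4\log\Gamma}\Big\rfloor. \tag{13}$$
Then $t_J\le\exp(e^L)$, so $L_{t_r}\le L$ for all $r\le J$. Also $\log J=L-o(L)$ as $L\to\infty$.

Let $\theta^\circ$ be supported on $\{1,\ldots,N\}$, and let weights $w_i\ge0$, $N<i\le M$, be given. Denote by $Q_r$ the joint law of the signal and the data when
$$\theta_i=\theta_i^\circ\ \ (i\le N),\qquad\theta_i=g_i\sqrt{w_i/t_r}\ \ (N<i\le M),\qquad\theta_i=0\ \ (i>M),$$
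with independent standard normal $g_i$. For a selector and an integer $K$, put
$$\nu=\min\{r\in\{1,\ldots,J\}:\ \widetilde N_{t_r}>K\},\qquad\min\emptyset=\infty.$$

**Lemma 6.** *Let $\Lambda=\frac12\sum_{N<i\le M}\big(w_i\zeta_i^2-\log(1+w_i)\big)$, with independent standard normal $\zeta_i$. There is $r\in\{1,\ldots,J\}$ such that, for all $x$,*
$$Q_r(\nu=r)\le e^x/J+P(\Lambda>x).$$

*Proof.* The events $\{\nu=r\}\in\mathcal F_{t_r}$ are disjoint, so $P_{\theta^\circ}(\nu=r)\le1/J$ for some $r$. On $\mathcal F_{t_r}$, integration over the $g_i$ gives
$$\log\frac{dQ_r}{dP_{\theta^\circ}}=\frac12\sum_{N<i\le M}\Big(\frac{w_iZ_i^2}{1+w_i}-\log(1+w_i)\Big),$$
with the $Z_i$ taken at time $t_r$. Under $Q_r$ these are independent $\mathcal N(0,1+w_i)$ variables, so the logarithm is distributed as $\Lambda$. Split $\{\nu=r\}$ according to whether it exceeds $x$. □

Given a selector, $\tau$, $b$ and the grid (13), introduce the error event
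$$\mathcal E=\big\{R_n(\widetilde N_n,\theta)>\tau(\rho_n(\theta)+1)+bL\ \text{ for some }n\in\{t_1,\ldots,t_J\}\big\}.$$

**Lemma 7.** *Fix a selector, $\tau>1$, $b\ge0$ and $c>0$. Suppose there are constants $C\ge\gamma>1$ and numbers $\delta_N\to0$ with the following property. For all large $N$, with $L=N/c$, and every $\theta^\circ$ supported on $\{1,\ldots,N\}$ with*
$$t_0(\theta_N^\circ)^2\ge L^2, \tag{14}$$
*one can choose $M\in[\gamma N,CN]$, weights $w_i\in[1,C]$ and $r\in\{1,\ldots,J\}$ so that $Q_r(\mathcal E)\ge1-\delta_N$. Then the conclusion of Theorem 1 holds for this selector.*

*Proof.* Take $N_1$ large. Let $\theta^{(1)}$ have a single nonzero coordinate, with index $N_1$, satisfying (14). Given $N_s$ and $\theta^{(s)}$, apply the hypothesis with $L=\lambda_s=N_s/c$.

With probability tending to one as $N_s\to\infty$, we have $\sum w_ig_i^2\le\lambda_s^2$ and $g_M^2\ge1/\lambda_s$. By Fubini's theorem, some realization $\theta^{(s+1)}$ of the signal has these two properties and satisfies $P_{\theta^{(s+1)}}(B_{s+1})\ge1-o(1)$. Here $B_{s+1}$ is the event $\mathcal E$ with the signal fixed at $\theta^{(s+1)}$. Put $N_{s+1}=M$ and $n_{s+1}=t_J\le\exp(e^{\lambda_s})$. Then $\gamma\lambda_s\le\lambda_{s+1}\le C\lambda_s$, and
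$$\|\theta^{(s+1)}-\theta^{(s)}\|^2\le\lambda_s^2\exp(-e^{\lambda_s}/2),\qquad\big(\theta^{(s+1)}_{N_{s+1}}\big)^2\ge\lambda_s^{-1}\exp(-e^{\lambda_s}). \tag{15}$$

Let $m_{s+1}=\exp(2e^{\lambda_s})$. If $N_1$ is large enough, then for all $s$
$$m_{s+1}\big(\theta^{(s+1)}_{N_{s+1}}\big)^2\ge\lambda_{s+1}^2,\qquad m_{s+1}\le\exp(e^{\lambda_{s+1}}/2). \tag{16}$$
So (14) holds at the next stage, and the induction continues.

By (15) and the geometric growth of $\lambda_s$, the sequence $\theta^{(s)}$ converges to a nonparametric $\theta\in\ell_2$, and $n_s\|\theta-\theta^{(s)}\|^2\to0$. The grids move to infinity. Therefore Lemma 5 shows that almost surely $R_n(\widetilde N_n)>\tau\rho_n+bL_n$ infinitely often.

Finally, let $m_s\le n\le m_{s+1}$ with $s$ large. By (16), $R_n(k)\ge\lambda_s^2\ge N_s$ for $k<N_s$. Trivially $R_n(k)\ge N_s$ for $k\ge N_s$. Hence $\rho_n\ge c\lambda_s\ge c(L_n-\log2)$, and $\theta\in\Theta(c)$. □

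## 6. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** The classes $\Theta(c)$ decrease with $c$ and the assumed inequality is strict, so we may suppose $c>0$. We verify the hypothesis of Lemma 7. All limits below are as $N=cL\to\infty$ and are uniform in $\theta^\circ$.

Choose $d$ with
$$b+(\tau-1)c<d<2/q(\tau).$$
Let $p=p(1+\tau)$ and $w=y(1+\tau)-1$. By (5), $w>\tau$ and $w-\log(1+w)=p(w-\tau)$. Set
$$D=\lfloor dL\rfloor,\qquad K=N+D,\qquad M=K+\Big\lfloor\frac{\tau D}{w-\tau}\Big\rfloor,\qquad w_i=\begin{cases}1,&N<i\le K,\\ w,&K<i\le M.\end{cases}$$
The ratio $M/N$ tends to a constant greater than one.

The variable $\Lambda$ of Lemma 6 has variance $O(L)$ and mean
$$\frac D2(1-\log2)+\frac12\cdot\frac{\tau D}{w-\tau}\,p(w-\tau)+O(1)=\frac{q(\tau)d}{2}L+O(1).$$
Use Lemma 6 with $x=x_0L$, where $q(\tau)d/2<x_0<1$. Together with Chebyshev's inequality, it provides $r$ such that $Q_r(\nu=r)\to0$.

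By Kolmogorov's and Markov's inequalities, with probability tending to one,
$$\max_{N\le k<M}\Big|\sum_{k<i\le M}w_i(g_i^2-1)\Big|\le L^{2/3},\qquad\sum_{N<i\le M}w_ig_i^2\le L^2. \tag{17}$$
It suffices to show that, for large $N$, (17) and $\nu\ne r$ imply $\mathcal E$. In both of the following cases we use
$$D-(\tau-1)N-bL\ge\delta L-1,\qquad\text{where }\delta=d-(\tau-1)c-b>0. \tag{18}$$

*Case $\nu<r$.* At time $n=t_\nu\le t_r/\Gamma$ we have $nv_N\le L^2/\Gamma\le1$, so $\rho_n\le N+1$. By (18),
$$R_n(\widetilde N_n)\ge\widetilde N_n>K\ge\tau(N+2)+bL\ge\tau(\rho_n+1)+bL.$$

*Case $\nu>r$.* At time $n=t_r$ we have $\widetilde N_n\le K$ and $\rho_n\le M$. For $k<N$, condition (14) gives $R_n(k)\ge L^2>\tau(M+1)+bL$. For $N\le k\le K$, (17) gives $R_n(k)\ge K+w(M-K)-L^{2/3}$, and therefore
$$R_n(k)-\tau M\ge(w-\tau)(M-K)-(\tau-1)K-L^{2/3}=D-(\tau-1)N-L^{2/3}+O(1).$$
By (18), this exceeds $\tau+bL$ for large $N$. So $R_n(k)>\tau(\rho_n+1)+bL$ for every $k\le K$.

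Thus $Q_r(\mathcal E)\to1$, and Lemma 7 applies. □

**Proof of Theorem 2.** Fix $\theta\in\Theta(c)$ and $\eta>0$. Take $\varepsilon$ from Lemma 2 and put $A=1024/\varepsilon^2$. Consider the intervals $I_l=[m,2m]$ with $m=2^l$, on which $L_n=\log l+O(1)$. By Lemma 1 and the Borel–Cantelli lemma, almost surely
$$G_n(\varepsilon,A\log l)\ \text{ holds for all }n\in I_l\text{ and all large }l. \tag{19}$$

Call $l$ *large-risk* if $\rho_m\ge A\log l$. Call it *transitional* if
$$1\le2^lv_k\le(\log l)^2\qquad\text{for some }1\le k\le A\log l.$$
Call it *quiet* if it is neither. This classification is nonrandom.

*Step 1: indices that are not quiet.* Among the indices $l\le l_0$, a given $k$ makes at most $1+2\log_2\log l_0$ transitional, and only $k\le A\log l_0$ can contribute. So there are $O(\log^2l_0)$ transitional indices up to $l_0$. Hence the sum of $l^{-\delta}$ over transitional $l$ is finite for every $\delta>0$.

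The assumption implies $b+c>0$, so $\liminf_l H_{2^l}/\log l>0$. For large-risk $l$ we have $e^{-\varepsilon^2H_{2^l}/512}\le l^{-2}$. Consequently
$$\sum_{l\text{ not quiet}}e^{-\varepsilon^2H_{2^l}/512}<\infty.$$
Since $H_n$ is nondecreasing, Lemma 1 shows that almost surely $G_n(\varepsilon,H_n)$ holds throughout $I_l$ for all large $l$ that are not quiet. Both conclusions of Lemma 2 then hold on these intervals.

*Step 2: quiet indices.* Let $l$ be large and quiet. The oracle $k=N_o(m,\theta)$ satisfies $k+mv_k<A\log l\le(\log l)^2$. As $l$ is not transitional, $mv_k<1$. Let $N=N(l)$ be the smallest positive integer with $mv_N<1$. Then
$$N\le\rho_m\le N+1,\qquad N<A\log l. \tag{20}$$

If $N>1$, then $mv_{N-1}>(\log l)^2$, again because $l$ is not transitional. Thus $s_n(k,N)\ge(\log l)^2-1$ for $1\le k<N$ and $n\in I_l$. By (9) and (19), $S_n(k,N)\ge\frac12(\log l)^2-O(\log l)$, so all such $k$ are rejected. Almost surely, therefore, $\widehat N_n\ge N$ on $I_l$ for all large quiet $l$.

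By (20) and $\theta\in\Theta(c)$,
$$(\tau-1)N+bL_m\ge\big(b+(\tau-1)c-o(1)\big)\log l.$$
Choose $q'<q(\tau)$ with $q'(b+(\tau-1)c)>2$. The bounds of Lemma 4 are then summable over quiet $l$. So almost surely, for all large quiet $l$ and all $n\in I_l$, we have $N\le\widehat N_n\le\tau N+bL_m$. It follows that
$$R_n(\widehat N_n)\le\widehat N_n+nv_N\le H_n+2.$$

Since $H_n\to\infty$ and $\eta$ is arbitrary, the first claim follows. For $s<1$ close to one, the pair $(s\tau,sb)$ satisfies the hypothesis by continuity of $q$. The first claim for this pair gives (3). □

**Proof of Theorem 3.** (i) By Lemma 1, applied on dyadic intervals, there is an absolute constant $\beta$ such that almost surely $G_n(1/2,2\beta L_n)$ holds for all large $n$. Put
$$k_n=\widehat N_n(2,\beta),\qquad\widetilde N_n=\lfloor\tau_n\rfloor k_n,$$
and work on this event.

For $j>N_o$ we have $s_n(N_o,j)\le j-N_o$, so (9) gives $S_n(N_o,j)\le2j-N_o+\beta L_n$. Hence $k_n\le N_o$. If $k_n<N_o$, then (6) and (9) give $s_n(k_n,N_o)\le5N_o-2k_n+4\beta L_n$. In either case,
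$$R_n(k_n)\le5\rho_n+4\beta L_n=o(n). \tag{21}$$

If $\widetilde N_n\ge N_o$, then $R_n(\widetilde N_n)\le\tau_nN_o+nv_{N_o}\le\tau_n\rho_n$. For a finitely supported signal, (21) forces $v_{k_n}=0$ for large $n$. Then $k_n=N_o$, and only this case occurs.

For a nonparametric signal, (21) forces $k_n\to\infty$. If $\widetilde N_n<N_o$, then $\rho_n\ge\lfloor\tau_n\rfloor k_n$ and $R_n(\widetilde N_n)\le N_o+R_n(k_n)$. Consequently
$$\frac{R_n(\widetilde N_n)}{\rho_n}\le6+\frac{4\beta L_n}{\lfloor\tau_n\rfloor k_n}=o(\sqrt{L_n}),$$
which is eventually smaller than $\tau_n$.

(ii) Fix any $\theta^\circ$ supported on $\{1,\ldots,N\}$. Let $n_*\to\infty$ along a subsequence on which $\tau_*=\tau_{n_*}=o(\sqrt L)$, where $L=L_{n_*}$. The grid (13) ends no later than $n_*$, so $\tau_n\le\tau_*$ on it. Take
$$K=\lceil\tau_*(N+2)\rceil,\qquad M=K+1,\qquad w_M=\tau_*\sqrt L,$$
and let the other weights be zero. Then $\tau_*(M+1)=o(w_M)$ and $w_M=o(L)$. By Lemma 6 with $x=L/2$, there is $r$ such that, with $Q_r$-probability tending to one,
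$$\nu\ne r,\qquad\tau_*(M+1)<w_Mg_M^2\le L.$$

Suppose these relations hold. If $\nu<r$, then at $n=t_\nu$ we have $\rho_n\le N+1$ and $R_n(\widetilde N_n)>K$. If $\nu>r$, then at $n=t_r$ we have $\rho_n\le M$ and $R_n(\widetilde N_n)\ge w_Mg_M^2$. In both cases $R_n(\widetilde N_n)>\tau_n(\rho_n+1)$.

By Fubini's theorem, we can therefore extend $\theta^\circ$ by one nonzero coordinate, with square at most $L/t_0$, so that such an error occurs on the grid with probability arbitrarily close to one.

Iterate this construction, starting from the zero signal with $N=1$ and $n_0=16$. At stage $s$, choose $L$ so large that the error probability is at least $1-2^{-s}$, that $t_0>n_{s-1}$, and that the added squared norm is at most $2^{-s}/n_{s-1}$. Call the resulting signal $\theta^{(s)}$ and put $n_s=t_J$. The limit $\theta$ is nonparametric and satisfies $n_s\|\theta-\theta^{(s)}\|^2\le2^{-s}$. Lemma 5 completes the proof. □

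**Proof of Theorem 4.** (i) Since $q(\tau)>p(1+\tau)>p(\tau)$, the proof of Theorem 2 applies with $c=0$. Its first step bounds the loss by $(1+\eta)H_n$ on the intervals that are not quiet. Its second step gives $\widehat N_n\ge N=N(l)$ on the quiet ones.

If $N$ is rejected at a time $n\in I_l$, then
$$\sup_{j\ge N}\sum_{N<i\le j}(Z_i^2-1-\tau)>bL_m.$$
Choose $u$ with $1/b<u<p(\tau)/2$. By Lemma 3 with $K=N$ and $a=1+\tau$, this happens somewhere in $I_l$ with probability $O(l^{-ub})$.

Lemma 3 for the zero signal, with both indices equal to zero and $a=\tau$, gives the same bound for the probability that
$$\sup_j\sum_{i\le j}(\xi_i^2-\tau)>bL_m\qquad\text{for some }n\in I_l.$$

Both bounds are summable. So almost surely, for all large quiet $l$ and all $n\in I_l$, we have $\widehat N_n=N$ and, by (20),
$$n\|\widehat\theta(\widehat N_n)-\theta\|^2=\sum_{i\le N}\xi_i^2+nv_N\le\tau N+bL_m+2\le H_n+2.$$
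This proves (i).

(ii) Let $p=p(\tau)$ and $y=y(\tau)$. By (5), we can choose $x>0$ with
$$b<x(y-\tau)<2/p.$$
Fix $\theta^\circ$ supported on $\{1,\ldots,N\}$, and let $L\to\infty$ in (13). Extend $\theta^\circ$ by a block $\phi$ of $d=\lfloor xL\rfloor$ independent $\mathcal N(0,1/t_0)$ coordinates. Let $Q$ be the joint law of $\phi$ and the data, and let $\Pi_n'$ be the marginal of $\Pi_n$ on this block.

Given $\mathcal F_{t_r}$, the block has law $\mathcal N(\mu_r,(t_r+t_0)^{-1}I_d)$, where $\mu_r=E_Q(\phi\mid\mathcal F_{t_r})$. The increment $\Delta_r=\mu_{r+1}-\mu_r$ is independent of $\mathcal F_{t_r}$. Its coordinates are independent centered normal variables with variance
$$\frac1{t_r+t_0}-\frac1{t_{r+1}+t_0}=\frac{1-o(1)}{t_r},$$
uniformly in $1\le r<J$. Define
$$E_r=\Big\{\Pi'_{t_r}\{z:\ t_r\|z-\mu_{r+1}\|^2>yd\}\ge\tfrac12\Big\}\in\mathcal F_{t_{r+1}}.$$

If $t_r\|\Delta_r\|^2>yd$, the closed balls of radius $\sqrt{yd/t_r}$ about $\mu_r+\Delta_r$ and $\mu_r-\Delta_r$ are disjoint. One of them then has $\Pi'_{t_r}$-mass at most $1/2$. By the symmetry of $\Delta_r$, Cramér's theorem for $\chi^2$ variables and (5),
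$$Q(E_r\mid\mathcal F_{t_r})\ge\tfrac12Q(t_r\|\Delta_r\|^2>yd)=\exp\Big\{-\frac{xp(y-\tau)}2L+o(L)\Big\}.$$
Since $xp(y-\tau)/2<1$ and $\log J=L-o(L)$, some $E_r$ with $r<J$ occurs with $Q$-probability tending to one.

Let $\sigma$ be the first such index. As $\{\sigma=r\}\in\mathcal F_{t_{r+1}}$, the conditional Markov inequality gives
$$Q\big(\sigma=r,\ t_r\|\phi-\mu_{r+1}\|^2>1\big)\le Q(\sigma=r)\,d/\Gamma.$$
Here $d/\Gamma\to0$. Moreover, $(\sqrt{yd}-1)^2>\tau(N+d+1)+bL$ for large $L$, and the extended signal has $\rho_n\le N+d$. Hence, with $Q$-probability tending to one,
$$\Pi_n'\{z:\ n\|z-\phi\|^2>\tau(\rho_n+1)+bL_n\}\ge\tfrac12\quad\text{for some }n\in\{t_1,\ldots,t_J\}. \tag{22}$$

By Fubini's theorem, there is a realization of $\phi$ with $\|\phi\|^2\le2d/t_0$ under which (22) has probability tending to one. Iterate as in the last paragraph of the proof of Theorem 3, and apply Lemma 5. The distance in $\ell_2$ is at least the distance on any block, so (22) gives the assertion. □

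**Proof of Theorem 5.** By (5), $1-p(1+\tau)<1/(1+\tau)$. Therefore
$$q(\tau)-q_0(\tau)=1-\tau\big(1-p(1+\tau)\big)+\log\frac{1+\tau}2>0.$$
For the second claim we may assume $c>0$, and we again verify the hypothesis of Lemma 7.

*Case $\kappa\le1+\tau$.* Choose $d'>d>b+(\tau-1)c$ and $w>\tau$ with $(w-\log(1+w))d'<2$. Take $K=N+\lfloor dL\rfloor$, $M=N+\lfloor d'L\rfloor$ and all weights equal to $w$. As in the proof of Theorem 1, Lemma 6 provides $r$ with $Q_r(\nu=r)\to0$.

Under $Q_r$, at time $t_r$, the variables $Z_i^2$, $N<i\le M$, are independent and identically distributed with mean $1+w>\kappa$. By Kolmogorov's inequality, with probability tending to one,
$$\sum_{k<i\le M}(Z_i^2-\kappa)>0\qquad\text{for all }N\le k\le K.$$
By (14), $Z_N^2>\kappa N$ with probability tending to one, which extends this inequality to $k<N$. Then $N_{t_r}^\kappa>K$, so $\nu\le r$. Thus $Q_r(\nu<r)\to1$. The case $\nu<r$ in the proof of Theorem 1 now gives $Q_r(\mathcal E)\to1$.

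*Case $\kappa>1+\tau$.* Choose $w\in(\tau,\kappa-1)$ and an integer $A>2$ with $w(A-2)>\tau A+b/c$. Take $M=AN$, $r=1$ and all weights equal to $w$. At time $n=t_1$ we have $Z_i^2\le(1+w)\zeta_i^2$ for all $i>N$, with independent standard normal $\zeta_i$.

By the strong law of large numbers, with probability tending to one, $\sum_{N<i\le j}(Z_i^2-\kappa)<0$ for all $j\ge2N$. Then $N_n^\kappa<2N$, and
$$R_n(N_n^\kappa)\ge w\sum_{2N<i\le M}g_i^2=w(A-2)N+o_P(N).$$
With probability tending to one this exceeds $\tau(M+1)+bL\ge\tau(\rho_n+1)+bL$. Hence $Q_1(\mathcal E)\to1$, and Lemma 7 applies in both cases. □

## REFERENCES

1. A. Babenko and E. Belitser, "Oracle Convergence Rate of Posterior under Projection Prior and Bayesian Model Selection", Math. Methods Statist. **19**, 219–245 (2010).
2. A. Babenko and E. Belitser, "Lower Bound for the Oracle Projection Posterior Convergence Rate", Statist. Probab. Lett. **81**, 175–180 (2011).
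3. E. Belitser and N. Nurushev, "General Framework for Projection Structures", arXiv:1904.01003 (2019).
4. J. C. Duchi and S. Haque, "An Information-Theoretic Lower Bound in Time-Uniform Estimation", arXiv:2402.08794 (2024).
5. R. H. Farrell, "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests", Ann. Math. Statist. **35**, 36–72 (1964).
6. E. Gassiat and R. van Handel, "Consistent Order Estimation and Minimal Penalties", IEEE Trans. Inform. Theory **59**, 1115–1128 (2013).
7. E. J. Hannan and B. G. Quinn, "The Determination of the Order of an Autoregression", J. Roy. Statist. Soc. Ser. B **41**, 190–195 (1979).
8. A. Kirichenko and P. Grünwald, "Minimax Rates without the Fixed Sample Size Assumption", arXiv:2006.11170 (2020).
9. T. L. Lai, "Information Bounds and Quick Detection of Parameter Changes in Stochastic Systems", IEEE Trans. Inform. Theory **44**, 2917–2929 (1998).
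10. O. V. Lepski, "On a Problem of Adaptive Estimation in Gaussian White Noise", Theory Probab. Appl. **35**, 454–466 (1990).
11. S. van der Pas and P. Grünwald, "Almost the Best of Three Worlds: Risk, Consistency and Optional Stopping for the Switch Criterion in Nested Model Selection", arXiv:1408.5724 (2014).
12. R. Shibata, "An Optimal Selection of Regression Variables", Biometrika **68**, 45–54 (1981).
13. Y. Yang, "Can the Strengths of AIC and BIC Be Shared? A Conflict between Model Identification and Regression Estimation", Biometrika **92**, 937–950 (2005).
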